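# DECONVOLUTION OF STOCHASTIC VOLATILITY MODELS WITH HEAVY-TAILED TWO-PIECE INNOVATIONS: BEYOND LOGARITHMIC RATES

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We estimate $m$ from the returns $h_t=\exp(X_t/2\lambda)\xi_t$, where $X_t=m(X_{t-1})+\eta_t$ is hidden and the $\xi_t$ are Gaussian. When $m$ has $k$ derivatives, Comte's kernel estimator has squared error of order $(\ln n)^{-2k}$, the optimal order in regression with errors in variables. We show that the autoregression can be much easier. Suppose that $m$ is a bi-Lipschitz contraction. Suppose that the unknown density of $\eta_t$ has finite variance and a polynomial lower bound, and is obtained by joining continuously two distinct functions that are analytic and bounded in a strip, as for skewed Student laws. Then a minimum distance estimator has squared uniform risk at most $\exp(-c\sqrt{\ln n})$ on compact sets, and no estimator improves on $\exp(-C\sqrt{\ln n})$ in the minimax sense. For Gaussian or symmetric Student innovations, we prove that the order $(\ln n)^{-2k}$ cannot be improved. The upper bound extends to known super smooth errors of order $\delta\ge1$ with nonvanishing characteristic function, with $(\ln n)^{1/(2\delta)}$ in place of $\sqrt{\ln n}$.

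Key Words and Phrases: Deconvolution, Stochastic volatility model, Hidden autoregression, Minimax rate, Total positivity.

AMS Classifications: Primary 62G05; Secondary 62M05, 62C20.

## 1. Introduction

In the discrete time stochastic volatility model of Taylor (1986), the log-volatility is a hidden linear autoregression. If linearity is dropped, the autoregression function $m$ has to be recovered from the logarithms of the squared returns. These are observations of the hidden chain with an additive error. For Gaussian returns the characteristic function of this error decreases exponentially, so the problem is severely ill-posed.

Comte (2004) treated this problem with the kernel estimator of Fan and Truong (1993); see also Franke, Härdle and Kreiss (2003). For super smooth errors of order $\delta$, when $m$ and the stationary density $f_X$ have $k$ derivatives, her Theorem 5.1 gives a quadratic risk of order $(\ln n)^{-2k/\delta}$. This order is called optimal there by reference to the lower bound of Fan and Truong for independent regression data. Comte, Lacour and Rozenholc (2010) later built adaptive quotient estimators, whose rates remain logarithmic when $mf_X$ has finite smoothness. Lacour (2008) studied the transition density by a related method. Dedecker, Samson and Taupin (2014) obtained the rate $\sqrt n$ for suitable parametric families. Gassiat, Le Corff and Lehéricy (2020, 2022) used dependence to dispense with knowledge of the error law, and obtained consistency and logarithmic rates. We know of no earlier rate better than logarithmic for a nonparametric $m$ of finite smoothness in this model.

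We prove that the logarithmic order is not always optimal. Let $m$ be a bi-Lipschitz contraction, and let the innovations have a continuous, heavy-tailed density made of two analytic pieces (Assumptions **A2** and **A3** below). For Gaussian returns, the logarithm of the minimax risk is then of exact order $-\sqrt{\ln n}$, so the risk is smaller than every negative power of $\ln n$. The innovation density and its break point are unknown, and $m$ need not be differentiable. Some condition on the innovations is unavoidable: we also prove that Comte's order cannot be improved when they are Gaussian or symmetric Student.

The gain comes from using long blocks of observations, whereas the kernel estimator uses pairs. After a large shock, the chain returns towards its centre and $m$ contracts distances. A rough location $d$ steps in the past would thus give an exponentially precise location today, if the innovations did not blur it. We show that, when their density has a break, a signed weighting of the successive states removes the blur exactly. The weights have size $\exp(O(d^2))$, which allows $d$ of order $\sqrt{\ln n}$.

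Several tools are borrowed. Fitting characteristic functions of blocks is a classical method for time series (Feuerverger (1990)). Our weighting is a variant of the biasing by orthogonal polynomials of Goldstein and Reinert (2005), and its positivity rests on a theorem of Schoenberg and Whitney (1953).

Section 2 describes the model, the estimator and the assumptions. Section 3 gives the results for Gaussian returns and discusses their scope. The general theorems and all proofs are in Section 4.

## 2. The Framework

### 2.1. The model.

Let $h_t=\exp(X_t/2\lambda)\xi_t$ with $\lambda>0$ known, and put $\omega=\mathbb E\ln\xi_1^2$. The variables $Y_t=\lambda(\ln h_t^2-\omega)$ and $\varepsilon_t=\lambda(\ln \xi_t^2-\omega)$ satisfy

$$X_t=m(X_{t-1})+\eta_t,\qquad Y_t=X_t+\varepsilon_t. \tag{1}$$

We observe $Y_1,\dots,Y_n$ and assume throughout:

**A1** The sequences $(\eta_t)$ and $(\varepsilon_t)$ are i.i.d., centered and independent of each other, with finite variances and densities $f_\eta$ and $f_\varepsilon$. The density $f_\varepsilon$ is known, and $(X_t)$ is the stationary solution of (1).

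The unknown parameter is $\theta=(m,f_\eta)$. We write $g^\star(t)=\int e^{itx}g(x)dx$.

### 2.2. The estimator.

Let $N\geq1$ be a frequency cut-off. For $1\le j\le\sqrt N$ and $t\in\mathbb R^j$, set

$$\Phi_{\theta,j}(t)=\mathbb E_\theta\prod_{l=1}^je^{it_lX_l},\qquad \hat\Phi_j(t)=\frac1{n-j+1}\sum_{s=0}^{n-j}\ \prod_{l=1}^j\frac{e^{it_lY_{s+l}}}{f_\varepsilon^\star(t_l)}.$$

Then $\hat\Phi_j$ is unbiased for $\Phi_{\theta,j}$. With $|t|_1=\sum_l|t_l|$, define

$$\|\Phi\|_N=\sum_{1\le j\le\sqrt N}\int_{t\in\mathbb R^j,\ |t|_1\le N}|\Phi_j(t)|\,dt .$$

Let $\Theta$ be the parameter set of Section 2.3. We choose $\hat\theta=(\hat m_n,\hat f_\eta)\in\Theta$ such that

$$\|\Phi_{\hat\theta}-\hat\Phi\|_N<\inf_{\theta\in\Theta}\|\Phi_\theta-\hat\Phi\|_N+e^{-N}/3. \tag{2}$$

Since $\mathbb L_1$ is separable, $\Theta$ contains a sequence that is dense for this distance. Its first term satisfying (2) is a measurable choice.

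### 2.3. Stability and regularity assumptions.

Fix $0<a_0<a_1<1$, $0<\rho\le1$ and $L\ge2$. Let $S=\{\zeta\in\mathbb C:|\mathrm{Im}\,\zeta|<\rho\}$.

**A2** $|m(0)|\le L$ and $a_0|x-y|\le|m(x)-m(y)|\le a_1|x-y|$ for all $x,y$.

**A3** The density $f_\eta$ is centered, has variance at most $L$, and satisfies:

(i) $f_\eta(x)\ge L^{-1}(1+|x|)^{-L}$ for all $x$.

(ii) For some $\beta\in[-L,L]$, we have $f_\eta(\beta+u)=A_-(u)$ for $u\le0$ and $f_\eta(\beta+u)=A_+(u)$ for $u\ge0$. The functions $A_\pm$ are holomorphic and bounded by $L$ on $S$, and real on $\mathbb R$.

(iii) $A_+-A_-$ has a zero of some order $r\in[1,L]$ at $0$, and $|(A_+-A_-)^{(r)}(0)|\ge1/L$.

Let $\mathcal M$ and $\mathcal Q$ be the classes defined by **A2** and **A3**, with constants for which $\mathcal Q$ is not empty, and let $\Theta=\mathcal M\times\mathcal Q$. None of $\beta$, $r$, $A_\pm$ is known. For $k\ge1$, let $\mathcal M_k$ consist of the $C^k$ functions in $\mathcal M$ whose derivatives of orders $1,\dots,k$ are bounded by $L$.

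Under **A2**, $m$ is a monotone bijection of $\mathbb R$. In the increasing case, **A2** says that the volatility is persistent and mean reverting at every level. The stationary solution exists by contraction. Uniformly on $\Theta$, there are constants $c,C>0$ such that

$$\mathbb EX_0^2\le C,\qquad c(1+|x|)^{-L}\le f_X(x)\le L. \tag{3}$$

Indeed $(\mathbb EX_0^2)^{1/2}\le(L+\sqrt L)/(1-a_1)$. The other bounds follow from $f_X(x)=\mathbb Ef_\eta(x-m(X_0))$, because $|m(X_0)|\le C$ with probability at least $1/2$.

### 2.4. Assumptions on the measurement errors.

2.4.1. *General assumptions.* The upper bound uses the first of the following conditions, and the lower bounds use the second. All constants are positive.

**A4**$(\delta)$ $\ |f_\varepsilon^\star(t)|\ge\gamma_0\exp(-\gamma_1|t|^\delta)$ for all $t$.

**A5**$(\delta)$ $\ |f_\varepsilon^\star(t)|\le\gamma_2\exp(-\gamma_3|t|^\delta)$ for all $t$.

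2.4.2. *Examples.* The skewed Student density of Hansen (1994) and Fernández and Steel (1998) is

$$f_\eta(\beta+u)=c_\nu\Big(1+\frac{u^2}{\nu s_\pm^2}\Big)^{-(\nu+1)/2}\quad\text{for }\pm u\ge0. \tag{4}$$

Here $\nu>2$, the positive scales $s_-$ and $s_+$ are distinct, $c_\nu$ normalizes the density and $\beta$ centers it.

**Proposition 2.1.**

(1) *If $\xi_1$ is Gaussian or double exponential, then* **A4**(1) *and* **A5**(1) *hold, with $\gamma_1=\pi\lambda/2$ and $\gamma_1=\pi\lambda$ respectively.*

(2) *The density (4) satisfies* **A3** *for suitable $\rho$ and $L$. So does any mixture of (4) with a centered Gaussian density that gives (4) positive weight.*

(3) *Gaussian and symmetric Student densities satisfy $|f^\star(t)|\le Ce^{-c|t|}$.*

## 3. Rates of convergence for Gaussian returns

Fix $a<b$ and $x_0\in[a,b]$. Let $\|u\|_\diamond$ be any one of $|u(x_0)|$, $(\int_a^bu^2)^{1/2}$ and $\sup_{[a,b]}|u|$. For a set $\mathcal F$ of parameters, put

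$$\mathcal R_n(\mathcal F)=\inf_{T_n}\sup_{\theta\in\mathcal F}\mathbb E_\theta\|T_n-m\|_\diamond^2,$$

where $T_n$ ranges over all estimators based on $Y_1,\dots,Y_n$.

### 3.1. Two-piece innovations.

**Proposition 3.1.** *Let the $\xi_t$ be $\mathcal N(0,1)$ and take $N=\ln n/(\pi\lambda+10)$. There is $c>0$ such that, for all large $n$,*

$$\sup_{\theta\in\mathcal M\times\mathcal Q}\mathbb E_\theta\|\hat m_n-m\|_\diamond^2\le\exp(-c\sqrt{\ln n}).$$

*Conversely, for every $k\ge1$ and $f_\eta\in\mathcal Q$, there is $C$ such that, for all large $n$,*

$$\mathcal R_n(\mathcal M_k\times\{f_\eta\})\ge\exp(-C\sqrt{\ln n}).$$

Thus knowing $f_\eta$, or bounding finitely many derivatives of $m$, can change only the constant in the exponent.

For a direct comparison, take $m\in\mathcal M_2$ and the innovations (4). Then $f_\eta'$ is Lipschitz and $m(X_0)$ has a density, so $f_X$ is positive with two bounded derivatives. This is the setting of Proposition 3.1 of Comte (2004). Her bound $(\ln n)^{-4}$ is replaced by $\exp(-c\sqrt{\ln n})$. Our bound also holds in supremum norm, and without the random weight $\hat f_n/f_X$ that appears in her risk.

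### 3.2. Analytic innovations.

**Proposition 3.2.** *Let the $\xi_t$ be $\mathcal N(0,1)$. Let $f_\eta$ be a centered Gaussian density, or a centered symmetric Student density with more than two degrees of freedom. For every $k\ge1$ there is $c>0$ such that, for all large $n$,*

$$\mathcal R_n(\mathcal M_k\times\{f_\eta\})\ge c(\ln n)^{-2k}.$$

This lower bound has Comte's order and is proved within the autoregressive model. In the family (4), the risk is therefore at least $c(\ln n)^{-2k}$ when $s_-=s_+$, and at most $\exp(-c\sqrt{\ln n})$ for any fixed $s_-\ne s_+$. By Proposition 2.1(2), any fixed contamination of Gaussian innovations by (4) has the same effect.

### 3.3. Further remarks.

The two estimators can be combined. Let $\hat m_n^K(x)$ be the kernel estimator, and let $s_n\to\infty$ arbitrarily slowly. Use $\hat m_n(x)$ if it lies within $s_n(\ln n)^{-k}$ of $\hat m_n^K(x)$, and use $\hat m_n^K(x)$ otherwise. Under Comte's assumptions, the error is $O_P(s_n(\ln n)^{-k})$ by the triangle inequality. If also $\theta\in\Theta$, then $\hat m_n(x)$ is selected with probability tending to one.

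Our results have some limits. The constants $c$ and $C$ of Proposition 3.1 are not shown to coincide. For errors of order $\delta>1$, the powers of $\ln n$ in Theorems 4.1 and 4.2(i) differ. The estimator uses the constants defining $\Theta$, and we make no claim about its computational cost or its behaviour in moderate samples.

## 4. Proofs

### 4.1. Proof of Proposition 2.1.

For Gaussian and double exponential $\xi_1$ respectively, $|f_\varepsilon^\star(t)|^2$ equals

$$\frac{|\Gamma(\frac12+i\lambda t)|^2}{\pi}=\frac1{\cosh(\pi\lambda t)}\qquad\text{and}\qquad|\Gamma(1+2i\lambda t)|^2=\frac{2\pi\lambda t}{\sinh(2\pi\lambda t)}.$$

This gives the first assertion.

For the second, take $\rho=\min(1,s_-,s_+)$. Then $1+\zeta^2/(\nu s_\pm^2)$ has real part at least $1/2$ on $S$, so both pieces are holomorphic and bounded there. They agree to first order at $0$ and have different second derivatives, so $r=2$. The polynomial lower bound is clear. A Gaussian component adds the same bounded holomorphic function to both pieces.

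The third assertion follows by shifting the line of integration in $f^\star$. □

### 4.2. Proof of Propositions 3.1 and 3.2.

Both follow from Proposition 2.1 and the next two theorems, with $\delta=1$.

**Theorem 4.1.** *Assume* **A1** *and* **A4**$(\delta)$ *with $\delta\ge1$. Take $N=(\ln n/(2\gamma_1+10))^{1/\delta}$. There is $c>0$, depending only on $a_0,a_1,\rho,L$, such that for all large $n$,*

$$\sup_{\theta\in\Theta}\ \mathbb E_\theta\sup_{|x|\le e^{\sqrt N}}|\hat m_n(x)-m(x)|^2\le e^{-c\sqrt N}.$$

**Theorem 4.2.** *Assume* **A1** *and* **A5**$(\delta)$ *with $\delta>0$. Fix $k\ge1$ and $f_\eta$. For suitable $c,C>0$ and all large $n$:*

(i) *if $f_\eta\in\mathcal Q$, then $\mathcal R_n(\mathcal M_k\times\{f_\eta\})\ge\exp(-C\sqrt{\ln n})$;*

(ii) *if $f_\eta^\star$ also satisfies a bound of the form* **A5**$(\delta)$*, then $\mathcal R_n(\mathcal M_k\times\{f_\eta\})\ge c(\ln n)^{-2k/\delta}$.*

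#### 4.2.1. *The stability inequality and three lemmas.*

Theorem 4.1 rests on a deterministic statement. In Sections 4.2.1 and 4.2.2, all constants depend only on $a_0,a_1,\rho,L$, and $N$ exceeds a threshold depending on the same quantities.

**Proposition 4.1.** *If $\theta,\tilde\theta\in\Theta$ and $\|\Phi_\theta-\Phi_{\tilde\theta}\|_N\le e^{-N}$, then*

$$\sup_{|x|\le e^{\sqrt N}}|m(x)-\tilde m(x)|\le Ce^{-c\sqrt N}.$$

Fix such a pair. A tilde marks the objects attached to $\tilde\theta$. Put $M=m+\beta$ and $q=f_\eta(\beta+\cdot)$, so that the transition density from $y$ to $x$ is $q(x-M(y))$. Set

$$K_0=\frac{3+2L}{1-a_1},\qquad K=2K_0+2,\qquad\kappa=\frac{A_+}{A_-}-1.$$

We have $A_-(0)=f_\eta(\beta)\ge c$, and $\kappa$ has a zero of order $r$ at $0$. By **A3** and Cauchy's estimates, there is a constant $\ell\in(0,1]$ such that

$$A_-\ge c\quad\text{and}\quad c\le|\kappa^{(r)}|\le C\qquad\text{on }[-\ell,\ell]. \tag{5}$$

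Let $D=\lfloor c_1N\rfloor$, where $c_1(16/\ell+1/\rho)=1/120$. A *window* is a complex $C^D$ function $\phi$, supported in an interval of length at most $N$, with $\|\phi^{(i)}\|_\infty\le(N/20)^i$ for $0\le i\le D$.

We use the following standard cut-offs (Hörmander (1983), Chapter 1). For a compact interval $J$, possibly a point, take the indicator of its $\ell/8$-neighbourhood. Convolve it with $D+1$ copies of the centered uniform density of half-width $\ell/(8(D+1))$, and call the result $\chi_J$. Then $0\le\chi_J\le1$, $\chi_J=1$ on $J$, $\int\chi_J\ge\ell/4$, and $\chi_J$ vanishes outside the $\ell/4$-neighbourhood of $J$. Moreover $\|\chi_J^{(i)}\|_\infty\le(16D/\ell)^i$ for $i\le D$. By Leibniz's formula, if $|J|\le N-1$,

$$\chi_Ju\text{ is a window whenever }|u^{(i)}|\le(N/40)^i\text{ on }\operatorname{supp}\chi_J\text{ for }0\le i\le D. \tag{6}$$

For continuous integrable $\psi$, put $\|\psi\|_*=\sup_te^{\rho|t|/2}|\psi^\star(t)|$. If $\psi$ is holomorphic on $S$ and $z\in\mathbb R$, a shift of the line of integration gives

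$$\|\psi\|_*\le\sqrt{2\pi}\ \sup_{\zeta\in S}e^{(\mathrm{Re}\,\zeta-z)^2/2}|\psi(\zeta)|. \tag{7}$$

Call $F(x_0,\dots,x_j)$ *elementary* if it is a product of functions of one variable such that every variable occurs, at most three factors are windows, and the other factors involve distinct variables and satisfy $\|\psi\|_*\le1$. Inside an expectation, $F$ stands for $F(X_0,\dots,X_j)$.

**Lemma 4.1.** *There is $c_2>0$ such that, for every elementary $F$ of at most $\sqrt N$ variables,*

$$|\mathbb EF-\tilde{\mathbb E}F|\le e^{-c_2N}. \tag{8}$$

*If $j\in\{0,1\}$ and $F=\prod_{l\le j}\phi_l(x_l)$ is a product of windows, then*

$$|\mathbb E(FX_{j+1})-\tilde{\mathbb E}(FX_{j+1})|\le Ce^{-c_2N/3}. \tag{9}$$

**Proof of Lemma 4.1.** A window satisfies $|\phi^\star(t)|\le N\min\{1,(N/(20|t|))^D\}$. Hence $\int|\phi^\star|\le N^2$ and $\int_{|t|>N/8}|\phi^\star|\le N^22^{-D}$. Each other factor satisfies $|\psi^\star|\le1$ and $\int e^{\rho|t|/4}|\psi^\star(t)|dt\le8/\rho$.

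Apply Fourier inversion to each factor, and add the frequencies that belong to the same variable. This gives $F(x)=\int e^{-i\langle t,x\rangle}G(t)dt$, with

$$\|G\|_\infty\le Q:=N^6(8/\rho)^{\sqrt N}.$$

If $|t|_1>N$, then either some window has a frequency of modulus above $N/8$, or the moduli of the frequencies of the other factors sum to more than $N/2$. Therefore

$$|\mathbb EF-\tilde{\mathbb E}F|\le Qe^{-N}+2Q\big(3\cdot2^{-D}+e^{-\rho N/8}\big),$$

which proves (8).

For $0<s\le1$, the function $\psi(x)=xe^{-s^2x^2}$ satisfies $\|\psi\|_*\le Cs^{-2}$ and $|\psi(x)-x|\le sx^2$. By (3) and (8), the left side of (9) is at most $C(s^{-2}e^{-c_2N}+s)$. Take $s=e^{-c_2N/3}$. □

**Lemma 4.2.** *There is $c_3\in(0,c_2]$ with the following property. Let $\Gamma$ be holomorphic with $|\Gamma|\le1$ on $S$, and let $z\in\mathbb R$. If $|\int\Gamma\phi|\le e^{-c_2N}$ for every window supported in $[z+K,\infty)$, then $|\Gamma|\le e^{-c_3N}$ on $[z-K,\infty)$. The symmetric statement holds for left half-lines.*

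**Proof of Lemma 4.2.** Let $J\subset[z+K+1,\infty)$ have length one. For $|t|\le N/40$, the function $\chi_J(x)e^{itx}$ is a window by (6), so $|(\chi_J\Gamma)^\star(t)|\le e^{-c_2N}$.

Cauchy's estimates give $|\Gamma^{(i)}|\le(D/\rho)^i$ on $\mathbb R$ for $i\le D$. Thus $|(\chi_J\Gamma)^{(D)}|\le(N/120)^D$, and $|(\chi_J\Gamma)^\star(t)|\le2(N/(120|t|))^D$. Using this bound for $|t|>N/40$, Fourier inversion yields

$$|\Gamma|\le CN(e^{-c_2N}+3^{-D})\le e^{-cN}\quad\text{on }[z+K+1,\infty).$$

Now apply the two-constants theorem (Ransford (1995), Section 4.3) in the strip slit along this half-line. It gives $|\Gamma(x)|\le e^{-cNH(x)}$, where $H(x)$ is the harmonic measure of the slit seen from $x$. On $[z-K,z+K+1)$, $H$ is bounded below by a positive constant depending only on $K$ and $\rho$. □

The next lemma is the main step. It gives a weight under which one random transition moves the support of a density as the deterministic map $M$ would.

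**Lemma 4.3.** *Let $g$ be a bounded probability density vanishing outside a compact interval $I$ of length at most $\ell$. Let $z\in I$ and $z'=M(z)$. There are a real number $Z\neq0$ and functions $\psi_0,\dots,\psi_{r+1}$, holomorphic on $S$ and real on $\mathbb R$, with*

$$|\psi_i(\zeta)|\le Ce^{-(\mathrm{Re}\,\zeta-z')^2}, \tag{10}$$

*such that $w(y,x)=\sum_{i=0}^{r+1}(y-z)^i\psi_i(x)$ has the following properties.*

(a) *$\int w(y,x)A_\pm(x-M(y))g(y)dy=0$ for all real $x$ and both signs.*

(b) *$\bar g(x)=Z^{-1}\int w(y,x)q(x-M(y))g(y)dy$ is a probability density vanishing outside $M(I)$.*

(c) *$|Z|\ge c\|g\|_\infty^{-(r+1)(r+2)}$ and $\|\bar g\|_\infty\le C\|g\|_\infty$.*

**Proof of Lemma 4.3.** Put $e_l(u)=u^lA_-(u)$ for $0\le l<r$, and $e_r=A_+-A_-$. Form the square matrix with columns $i=0,\dots,r+1$ whose row $l$, for $0\le l\le r$, has entries

$$\int e_l(x-M(v))(v-z)^ig(v)dv,$$

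and whose last row has entries $(y-z)^i$. Define $w(y,x)$ as its determinant multiplied by $e^{-2(x-z')^2}$. Expansion along the last row gives the $\psi_i$. The cofactors are holomorphic and grow at most polynomially in $x-z'$, which proves (10).

Let $U=(U_0,\dots,U_{r+1})$ have independent coordinates with density $g$, and let $V(u)=\prod_{i<j}(u_j-u_i)$. For any bounded function $e_{r+1}$, Andréief's formula for a determinant of integrals gives

$$\int w(y,x)e_{r+1}(x-M(y))g(y)dy=\frac{e^{-2(x-z')^2}}{(r+2)!}\,\mathbb E\Big[V(U)\det\big(e_l(u_i)\big)_{0\le l,i\le r+1}\Big], \tag{11}$$

where $u_i=x-M(U_i)$. Since $A_-=e_0$ and $A_+=e_0+e_r$, this proves (a).

Now take $e_{r+1}=q$, and call the left side of (11) $G(x)$. If $x\notin M(I)$, then $x-M(y)$ has constant sign for $y\in I$, so $G(x)=0$ by (a). If $x\in M(I)$, all the $u_i$ lie in $[-\ell,\ell]$, where $q=A_-(1+\kappa\mathbf 1_{u>0})$. The determinant in (11) is then $\prod_iA_-(u_i)$ times

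$$\mathcal D_\kappa=\det\big[1,u,\dots,u^{r-1},\kappa(u),\kappa(u)\mathbf 1_{u>0}\big].$$

In this notation each listed function gives one row, evaluated at $u_0,\dots,u_{r+1}$.

By Taylor's formula,

$$\kappa(u)\mathbf 1_{u>0}=\int_0^\ell\kappa^{(r)}(t)\frac{(u-t)_+^{r-1}}{(r-1)!}dt,$$

with $(u-t)_+^0=\mathbf 1_{u>t}$. The same integral over $[-\ell,\ell]$ equals $\kappa(u)$ up to a polynomial of degree less than $r$. Row operations therefore give

$$\mathcal D_\kappa=\int_{-\ell}^0\!\int_0^\ell\frac{\kappa^{(r)}(s)\kappa^{(r)}(t)}{((r-1)!)^2}\det\big[1,\dots,u^{r-1},(u-s)_+^{r-1},(u-t)_+^{r-1}\big]\,dt\,ds. \tag{12}$$

We use two classical facts.

* Truncated powers are totally positive: $\det((u_i-s_j)_+^{r-1})\ge0$ for increasing finite sequences $(u_i)$ and $(s_j)$ of equal length (Schoenberg and Whitney (1953); Karlin (1968)).
* For distinct $v_0,\dots,v_{r+1}$, let $B(x\,|\,v)$ be $r+1$ times the divided difference of $(\cdot-x)_+^r$ at these points. This B-spline is the density of $\sum_i\lambda_iv_i$ when $(\lambda_i)$ is uniform on the simplex, and it is at most $(r+1)/\operatorname{diam}(v)$ (Curry and Schoenberg (1966); de Boor (1978)).

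In the first fact, place $r$ of the $s_j$ to the left of $-\ell$. On $[-\ell,\ell]$, the corresponding functions form a basis of the polynomials of degree less than $r$. This basis has the same orientation as the monomials, by the same inequality with $r$ points. Hence the determinant inside (12), divided by $V(u)$, is nonnegative.

By (5), $\kappa^{(r)}(s)\kappa^{(r)}(t)$ lies between two positive constants. Comparing (12) with the same formula for the function $u^r$, we get

$$\frac{\mathcal D_\kappa}{V(u)}\asymp\frac{\det[1,\dots,u^r,u_+^r]}{V(u)}=\frac{B(0\,|\,u)}{r+1}=\frac{B(x\,|\,M(U))}{r+1}.$$

Here $\asymp$ denotes bounds in both directions with positive constants. By **A2**, there is a nonrandom sign $\sigma$ such that $\sigma V(U)V(u)\asymp V(U)^2$. Thus, for every real $x$,

$$\sigma G(x)\asymp\mathbb E\big[V(U)^2B(x\,|\,M(U))\big]. \tag{13}$$

Set $Z=\int G$. Then (b) holds and $|Z|\asymp\mathbb EV(U)^2$.

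Let $h=1/\|g\|_\infty$ and $\mu=(r+1)(r+2)$. By a union bound, with probability at least $1/2$ all distances $|U_i-U_j|$ exceed $h/(2(r+2)^2)$. Hence $\mathbb EV(U)^2\ge ch^\mu$, which is the first part of (c). Distinguishing whether $\operatorname{diam}(U)$ exceeds $h$, we also have

$$\mathbb E\frac{V(U)^2}{\operatorname{diam}(U)}\le\frac{\mathbb EV(U)^2}h+h^{\mu-1}\le\frac Ch\,\mathbb EV(U)^2.$$

With (13) and $\operatorname{diam}(M(U))\ge a_0\operatorname{diam}(U)$, this proves the second part. □

#### 4.2.2. *Proof of Proposition 4.1.*

Fix $x^*$ with $|x^*|\le e^{\sqrt N}$, and an integer $1\le d\le\sqrt N/2$. We choose $d$ at the end of Step 3; no constant before that point depends on it. Powers of $M$ and $\tilde M$ denote iterates. For $0\le j\le d+1$, put

$$z_j=M^{j-d}(x^*),\qquad\tilde z_j=\tilde M^j(z_0),\qquad I_j=M^j(I_0),\qquad\tilde I_j=\tilde M^j(I_0),$$

where $I_0=[z_0-\ell/4,z_0+\ell/4]$. The intervals $I_j$ and $\tilde I_j$ have length at most $\ell a_1^j$. The fixed point of $M$ is bounded by a constant and $M^{-1}$ is $a_0^{-1}$-Lipschitz, so $|z_j|\le e^{C\sqrt N}$.

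*Step 1: a rough comparison of the orbits.* Let $\chi=\chi_{\{z_j\}}$. By (3), $\mathbb E\chi(X_0)\ge e^{-C\sqrt N}$. The ratio $\mathbb E[\chi(X_0)X_1]/\mathbb E\chi(X_0)$ is within $1$ of $m(z_j)$, and likewise under $\tilde\theta$. By Lemma 4.1, the two ratios differ by at most $e^{C\sqrt N-c_2N/3}\le1$. Hence $|M(z_j)-\tilde M(z_j)|\le3+2L$. Since $\tilde M$ is a contraction,

$$|z_j-\tilde z_j|\le K_0,\qquad0\le j\le d+1.$$

Let $\chi_j$ be the cut-off of $[z_j-K_0-1,z_j+K_0+1]$. It equals one on $I_j\cup\tilde I_j$. For $y$ in its support,

$$|y-\tilde z_j|\le K,\qquad|M(y)-M(z_j)|\le K,\qquad|\tilde M(y)-M(z_j)|\le K. \tag{14}$$

*Step 2: the weights.* Define

$$\Psi_0(x)=Z_0^{-1}\chi_{\{z_0\}}(x)e^{-(x-z_0)^2},\qquad g_0=\Psi_0f_X,$$

where $Z_0$ makes $g_0$ a probability density. By (3), $Z_0^{-1}$ and $\|g_0\|_\infty$ are at most $e^{C\sqrt N}$.

For $j=0,\dots,d$, apply Lemma 4.3 to $(g_j,I_j,z_j)$, and call the results $w_{j+1}$, $Z_{j+1}$ and $g_{j+1}$. By part (c) and $d\le\sqrt N$,

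$$\|g_j\|_\infty+|Z_j|^{-1}\le e^{C\sqrt N},\qquad0\le j\le d+1. \tag{15}$$

Set

$$\Psi_{j+1}(x_0,\dots,x_{j+1})=\Psi_j(x_0,\dots,x_j)\,Z_{j+1}^{-1}w_{j+1}(x_j,x_{j+1}).$$

These weights are built from $\theta$, and we use them under both parameters. By the Markov property, for bounded $\phi$,

$$\mathbb E[\Psi_j\phi(X_j)]=\int\phi g_j,\qquad\tilde{\mathbb E}[\Psi_j\phi(X_j)]=\int\phi\tilde g_j,$$

where $\tilde g_0=\Psi_0\tilde f_X$ and

$$\tilde g_{j+1}(x)=Z_{j+1}^{-1}\int w_{j+1}(y,x)\,\tilde q(x-\tilde M(y))\,\tilde g_j(y)dy.$$

The functions $\tilde g_j$ need not be nonnegative.

For $i\le r+1$, expanding $(x_j-z_j)^i\Psi_j$ gives $(r+2)^j$ terms. Apart from the factor $\chi_{\{z_0\}}(x_0)\prod_lZ_l^{-1}$, each term is a product of one function of each variable. By (7) and (10), these functions have supremum norm and $\|\cdot\|_*$ norm at most $C$. So, by (15), there is $C_1$ such that with

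$$W=e^{C_1d\sqrt N}$$

the following holds for $j\le d+1$ and $0\le i\le r+1$.

**(P)** The function $(x_j-z_j)^i\Psi_j$ is bounded by $W$. It is a linear combination of elementary functions with one window, and the moduli of the coefficients sum to at most $W$.

In particular $\int|\tilde g_j|\le W$.

*Step 3: the weights also localize under $\tilde\theta$.* Put

$$\Lambda_j=\int_{\mathbb R\setminus\tilde I_j}(1+|y-z_j|)^{r+1}|\tilde g_j(y)|dy,$$

so that $\Lambda_0=0$. Fix $j\le d$. For $0\le i\le r+1$, define

$$\Gamma_i(x)=\int(y-z_j)^i\chi_j(y)\Big[\tilde A_+(x-\tilde M(y))\tilde g_j(y)-A_+(x-M(y))g_j(y)\Big]dy.$$

By (P), this function is holomorphic and bounded by $2LW$ on $S$. When $x\ge z_{j+1}+K$, (14) allows us to replace $A_+$ and $\tilde A_+$ by $q$ and $\tilde q$. Thus, for a window $\phi$ supported in $[z_{j+1}+K,\infty)$,

$$\int\Gamma_i\phi=(\tilde{\mathbb E}-\mathbb E)\big[(X_j-z_j)^i\,\Psi_j\,\chi_j(X_j)\,\phi(X_{j+1})\big].$$

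This involves three windows and at most $d+2\le\sqrt N$ variables. By (P) and (8), its modulus is at most $We^{-c_2N}$. Lemma 4.2 gives

$$|\Gamma_i|\le2LWe^{-c_3N}\quad\text{on }[z_{j+1}-K,\infty). \tag{16}$$

Let $x$ lie to the right of $\tilde I_{j+1}$, so that (16) applies at $x$. Write $w_{j+1}(y,x)=\sum_i(y-z_j)^i\psi_i(x)$. Since $\chi_j=1$ on $I_j$, Lemma 4.3(a) yields

$$Z_{j+1}\tilde g_{j+1}(x)=\sum_i\psi_i(x)\Gamma_i(x)+\int w_{j+1}(y,x)\Big[\tilde q(x-\tilde M(y))-\chi_j(y)\tilde A_+(x-\tilde M(y))\Big]\tilde g_j(y)dy.$$

The bracket is bounded by $2L$ and vanishes for $y\in\tilde I_j$. By (10), (15) and (16),

$$|\tilde g_{j+1}(x)|\le e^{C\sqrt N}e^{-(x-z_{j+1})^2}\big(We^{-c_3N}+\Lambda_j\big).$$

The same argument with $A_-$ and $\tilde A_-$ gives this bound to the left of $\tilde I_{j+1}$. Integrating,

$$\Lambda_{j+1}\le e^{C\sqrt N}\big(We^{-c_3N}+\Lambda_j\big).$$

Hence $\Lambda_j\le e^{C_2d\sqrt N-c_3N}$ for $j\le d+1$, with a constant $C_2\ge C_1$. We now choose

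$$d=\big\lfloor\min\{1/2,\ c_3/(2C_2)\}\sqrt N\big\rfloor.$$

Then

$$\Lambda_j\le e^{-c_3N/2}\quad(j\le d+1),\qquad We^{-c_2N}\le e^{-c_3N/2}. \tag{17}$$

*Step 4: a precise comparison of the orbits.* Let $j\in\{d,d+1\}$. Let $p$ be the smallest even integer not less than $2C_1\sqrt N/\ln(1/a_1)$, so that $W^{1/p}\le a_1^{-d/2}$. By (6) and (14),

$$\phi(x)=\chi_j(x)\big((x-\tilde z_j)/K\big)^p$$

is a window. Since $g_j$ is a probability density on $I_j$,

$$\int\phi g_j\ge K^{-p}\big(|z_j-\tilde z_j|-a_1^d\big)_+^p.$$

On the other hand, $|\int\phi\tilde g_j|\le WK^{-p}a_1^{dp}+\Lambda_j$. The two integrals differ by at most $We^{-c_2N}$, by (P) and (8). Taking $p$-th roots and using (17),

$$|z_j-\tilde z_j|\le a_1^d+a_1^{d/2}+K\big(2e^{-c_3N/2}\big)^{1/p}\le Ce^{-c\sqrt N}.$$

As $z_d=x^*$, it follows that

$$|M(x^*)-\tilde M(x^*)|\le|z_{d+1}-\tilde z_{d+1}|+a_1|z_d-\tilde z_d|\le Ce^{-c\sqrt N}. \tag{18}$$

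*Step 5: the break points.* Let $\chi=\chi_{\{0\}}$ and $\bar\chi=\chi_{\{K+1\}}$. Put

$$G(x)=\int A_+(x-M(y))\chi(y)f_X(y)dy,$$

and define $\tilde G$ likewise. On the support of $\chi$, both $|M|$ and $|\tilde M|$ are at most $K$. So $\int G\phi=\mathbb E[\chi(X_0)\phi(X_1)]$ for bounded $\phi$ supported in $[K,\infty)$, and similarly for $\tilde G$. Lemmas 4.1 and 4.2 give $|G-\tilde G|\le2Le^{-c_3N}$ on that half-line.

Since the innovations are centered, $\mathbb E[\chi(X_0)\bar\chi(X_1)X_2]=\int\bar\chi Gm$, and similarly under $\tilde\theta$. With (9), we obtain

$$\Big|\int\bar\chi\,G\,(m-\tilde m)\Big|\le Ce^{-cN}.$$

By **A3**(i) and (3), $G\ge c$ on the support of $\bar\chi$. Now $m-\tilde m=(M-\tilde M)-(\beta-\tilde\beta)$, so (18) gives $|\beta-\tilde\beta|\le Ce^{-c\sqrt N}$. Together with (18), this proves the proposition. □

#### 4.2.3. *Proof of Theorem 4.1.*

Fix $j\le\sqrt N$ and $|t|_1\le N$, and put $\zeta_s=\exp(i\sum_{l=1}^jt_lY_{s+l})$. For $s\ge j$, the conditional expectation of $\zeta_s$ given $(X_u,\varepsilon_u)_{u\le j}$ is a function of $X_j$. Running two chains with the same innovations shows that this function is $Na_1^{s-j}$-Lipschitz. By (3),

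$$|\mathrm{Cov}(\zeta_0,\zeta_s)|\le CNa_1^{s-j}.$$

The covariances for $s<j$ are bounded by one. The average of the $\zeta_s$ therefore has variance at most $CN/n$.

By **A4**$(\delta)$ and $\delta\ge1$, we have $\prod_l|f_\varepsilon^\star(t_l)|^{-1}\le\gamma_0^{-\sqrt N}e^{\gamma_1N^\delta}$. The domains of integration in $\|\cdot\|_N$ have total volume $\sum_j(2N)^j/j!\le e^{2N}$. Since $n^{-1/2}=e^{-(\gamma_1+5)N^\delta}$,

$$\mathbb E_\theta\|\hat\Phi-\Phi_\theta\|_N\le C\sqrt N\,\gamma_0^{-\sqrt N}e^{-3N}.$$

By Markov's inequality, for large $n$ the event $\|\hat\Phi-\Phi_\theta\|_N\le e^{-N}/3$ has probability at least $1-e^{-N}$, uniformly on $\Theta$. On this event, (2) gives $\|\Phi_{\hat\theta}-\Phi_\theta\|_N\le e^{-N}$, and Proposition 4.1 applies. On its complement, **A2** bounds the squared loss by $(2L+2e^{\sqrt N})^2$. The risk is thus at most

$$Ce^{-2c\sqrt N}+Ce^{2\sqrt N-N},$$

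which proves the theorem. □

#### 4.2.4. *Proof of Theorem 4.2.*

Constants may now also depend on $f_\eta$, $f_\varepsilon$, $k$ and the loss. An integrable function has *type $T$* if its Fourier transform vanishes outside $[-T,T]$. We always use its continuous version, which is bounded.

**Lemma 4.4.** *Let $f$ be a density with finite variance, and let $T$ be large.*

(a) *If $f^\star$ satisfies a bound of the form* **A5**$(\delta)$*, some density of type $T$ is within $Ce^{-cT^\delta}$ of $f$ in $\mathbb L_1$.*

(b) *If $f\in\mathcal Q$, then $f=(1-\pi_T)f_1+\pi_Tf_2$, where $f_1$ and $f_2$ are densities, $f_1$ has type $T$, and $0\le\pi_T\le T^{-1/(2L)}$.*

**Proof of Lemma 4.4.** Take an even real Schwartz function $H$ with $H^\star=1$ near zero and $H^\star=0$ outside $[-1/2,1/2]$. Put $f_T=f*(TH(T\cdot))$. Then $\|f-f_T\|_\infty\le\epsilon$, where $\epsilon=Ce^{-cT^\delta}$ in case (a). In case (b), $f$ is Lipschitz and we can take $\epsilon=C/T$.

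For $R\ge1$, set

$$s_R(x)=\Big(\frac{\sin(x/R)}{x/R}\Big)^{2\lceil L\rceil},\qquad f_0=(f_T+\epsilon)s_R.$$

The function $f_0$ has type $T$, and

$$fs_R\le f_0\le f+2\epsilon s_R,\qquad\int f(1-s_R)\le CR^{-2}.$$

In case (a), $\|f-f_0\|_1\le C(\epsilon R+R^{-2})$. Take $R=\epsilon^{-1/3}$ and normalize $f_0$.

In case (b), $s_R(x)\le(2R)^L(1+|x|)^{-L}\le CR^Lf(x)$. With $R=T^{1/(2L)}$, the function $f_0/(1+CT^{-1/2})$ is a nonnegative minorant of $f$, of integral at least $1-CT^{-1/L}$. Take it as $(1-\pi_T)f_1$. □

Choose odd positive integers $p_1,p_2$ with $\alpha=p_1/p_2\in(a_0,a_1)$. Given $T\ge1$ and an integer $d\ge0$, set

$$\Omega=\frac{4Tp_2^d}{1-\alpha},\qquad m_\pm(x)=\alpha x\pm c_4\Omega^{-k}\cos(\Omega(x-x_0)),$$

where $c_4=\min(\alpha-a_0,a_1-\alpha)$. Both functions belong to $\mathcal M_k$. For large $\Omega$,

$$\|m_+-m_-\|_\diamond\ge c\,\Omega^{-k}. \tag{19}$$

**Lemma 4.5.** *Let $f_1$ and $f_3$ be densities of type $T$, and let $0\le j\le d$. Fix real numbers $v,v',y_0,\dots,y_j$ and $b_1,\dots,b_j$. Put $U_0^\pm(x)=x$ and $U_i^\pm(x)=m_\pm(U_{i-1}^\pm(x))+b_i$. Then*

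$$\int f_1(x-v)\prod_{i=0}^jf_3\big(y_i-U_i^\pm(x)\big)\ f_1\big(v'-m_\pm(U_j^\pm(x))\big)\,dx$$

*does not depend on the sign. The same is true if the last factor is omitted.*

**Proof of Lemma 4.5.** Put $U_{j+1}^\pm=m_\pm(U_j^\pm)$ and $\tau=\pi p_2^d/\Omega$. For $i\le d$, the number $\Omega\alpha^i\tau=\pi p_1^ip_2^{d-i}$ is an odd multiple of $\pi$. Hence $m_\mp(u+\alpha^i\tau)=m_\pm(u)+\alpha^{i+1}\tau$. By induction, the vectors $P^\pm(x)=(U_i^\pm(x)-\alpha^ix)_{0\le i\le j+1}$ satisfy

$$P^\mp(x+\tau)=P^\pm(x). \tag{20}$$

In particular they are $2\tau$-periodic.

The integrand equals $F(x,P^\pm(x))$, where

$$F(x,P)=f_1(x-v)\prod_{i=0}^jf_3(y_i-\alpha^ix-P_i)\ f_1(v'-\alpha^{j+1}x-P_{j+1}).$$

For fixed $P$, the function $F(\cdot,P)$ is integrable and has type $3T/(1-\alpha)<\pi/\tau$. Its derivative is then integrable as well, so Poisson's formula holds at every point and reduces to

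$$2\tau\sum_{l\in\mathbb Z}F(x+2l\tau,P)=\int F(u,P)du.$$

Consequently

$$\int F(x,P^\pm(x))dx=\frac1{2\tau}\int_0^{2\tau}\!\!\int F(u,P^\pm(x))\,du\,dx.$$

By (20), the right side is the same for both signs. The argument is unchanged without the last factor. □

We now show that, for suitable $T$ and $d$, the laws $\mathbb P_\pm$ of $(Y_1,\dots,Y_n)$ under $m_\pm$ have total variation distance tending to zero. We first make two reductions.

First, replace the stationary chain by the chain $X'$ with the same innovations, started at $X'_{-n}=\eta_{-n}$. Then $\mathbb E|X_0-X_0'|\le Ca_1^n$. Translation is continuous in $\mathbb L_1$, so

$$\mathbb E\|f_\eta(\cdot-m(X_0))-f_\eta(\cdot-m(X_0'))\|_1\to0$$

uniformly in $m\in\mathcal M$. The law of $X_1$, and hence that of $(Y_1,\dots,Y_n)$, changes by $o(1)$ in total variation.

Second, suppose that $T\ge C_3(\ln n)^{1/\delta}$ with $C_3$ large. By Lemma 4.4(a), we may replace $f_\varepsilon$ by a density $f_3$ of type $T$ with $\|f_\varepsilon-f_3\|_1\le n^{-2}$. This changes the law of $(Y_{-n},\dots,Y_n)$ by $O(1/n)$.

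*Case (i).* Take $T=e^{\sqrt{\ln n}}$ and $d=\lceil4L\sqrt{\ln n}\rceil$. By Lemma 4.4(b), we may draw each innovation from $f_1$ with probability $1-\pi_T$, and from $f_2$ otherwise. Call a time *good* when $f_1$ is used. Outside an event of probability at most

$$\pi_T+(2n+1)\pi_T^{d+1}=o(1),$$

time $-n$ is good, and any $d+1$ consecutive times in $[-n,n]$ include a good one.

Condition on such a set of good times and on the innovations at all other times. These variables have the same law under both hypotheses. The good times start blocks of length at most $d+1$. The conditional density of $(Y_{-n},\dots,Y_n)$ is the integral of a nonnegative product over the states at the good times.

If all these states but one are fixed, the integral over the remaining one has the form of Lemma 4.5. Here $v$ is the conditional mean delivered by the previous block, or $0$ for the first block. The number $v'$ is the state at the next good time, and the last factor is absent for the final block. We can therefore replace $m_+$ by $m_-$ in one block at a time without changing the density. The two conditional laws coincide, so $d_{TV}(\mathbb P_+,\mathbb P_-)\to0$. In this case $\Omega\le e^{C\sqrt{\ln n}}$.

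*Case (ii).* Take $T=C_3(\ln n)^{1/\delta}$ and $d=0$. By Lemma 4.4(a), we may also replace $f_\eta$ by a density $f_1$ of type $T$, at a cost $O(1/n)$. Every time is now good, and the same argument gives $d_{TV}(\mathbb P_+,\mathbb P_-)\to0$. In this case $\Omega\le C(\ln n)^{1/\delta}$.

Finally, every estimator satisfies Le Cam's two-point inequality

$$\max_\pm\mathbb E_\pm\|T_n-m_\pm\|_\diamond^2\ge\tfrac14\|m_+-m_-\|_\diamond^2\,\big(1-d_{TV}(\mathbb P_+,\mathbb P_-)\big).$$

With (19), this proves both assertions. □
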